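# The Existence of Predictive Complexity and the Order of Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive complexity is usually defined for a predictor that reads a string from left to right, and it then exists for every mixable game. We let the predictor choose which outcome to predict next. Our main result is that, for any finite outcome space, complexity then exists only for the logarithmic game (up to shift and scale), where it is Kolmogorov complexity. In every other game it does not exist even to within $o(n)$: no strategy can keep up with the better of a certain left-to-right strategy and a certain right-to-left one.

The unavoidable error per outcome is governed by the Legendre transformation of the game. We determine it for all convex games up to a factor depending only on the number of outcomes, and exactly for the binary square-loss and absolute-loss games.

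**Keywords:** Predictive Complexity, Scanning, Generalised Entropy, Random Codes.

## 1 Introduction

This paper asks which kinds of predictive complexity survive when the order of the outcomes is not prescribed. For the left-to-right order, mixability is sufficient for complexity to exist [VW98]. Kalnishkan and Vovk [KV00] proved it necessary for games with signals, using an argument with two experts, and connected complexity with the Legendre transformation. A criterion for binary games without signals followed in [KVV04]. Many non-mixable games still have complexity up to $\sqrt n$ [KVy02].

In Section 2, we define complexity for strategies that choose their own order, as is natural when the data form an image or a table. Such strategies were studied under the name of scandictors in [MW03].

In Section 3, we prove that only logarithmic games have complexity in this sense (Theorem 1). Sufficiency, in Subsect. 3.1, is easy. Necessity, in Subsect. 3.2, follows from a linear lower bound against two experts (Theorem 2). In Subsect. 3.3, we determine which pairs of fixed orders can be merged in a bounded game. Other properties singling out the logarithmic game are given in [JCVW15, Vovk15].

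In Section 4, we measure how far a game is from having complexity. The answer is the distance between its entropy and a multiple of Shannon entropy. This holds up to a factor for all convex games (Subsect. 4.1) and exactly for the square-loss and absolute-loss games (Subsect. 4.2).

The closest earlier work is by Cohen, Merhav and Weissman [CMW07]. They showed that two scandictors cannot always be merged under the square loss. Their example has real-valued outcomes and uses the fact that one real number can encode all the other data. Our lower bound holds for finite outcome spaces, including the binary one, and for every non-logarithmic loss. They also bounded the cost of a wrong order by approximating the entropy of a game with Shannon entropy. Our upper bound in Subsect. 3.1 adapts this idea and the comparisons of complexities in [Kaln99]. The lower bounds are the new part. They use Wyner's soft covering method [Wyn75] together with doubly exponential concentration, as was done for wiretap channels in [GCP16].

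## 2 Definitions

Let $\Omega$ be a finite set of $k\ge2$ outcomes. We write $\log$ for the logarithm to base $k$.

Following [KV00], where $k=2$, we identify a *game* $\mathfrak G$ with its set of *superpredictions* $S\subseteq(-\infty,+\infty]^\Omega$. This set is non-empty and bounded below, contains with each vector all larger ones, and is the closure of $S\cap\mathbb R^\Omega$. A loss function $\lambda$ gives the set of vectors that majorise $\lambda(\cdot,\gamma)$ for some prediction $\gamma$. The game is *convex* if $S\cap\mathbb R^\Omega$ is convex.

A *deterministic strategy* $\mathfrak A$ is told the length $n$ of a hidden string $x\in\Omega^n$ and proceeds as follows.

```
FOR t = 1, ..., n
  (1) 𝔄 picks a position i_t that it has not picked before
  (2) 𝔄 picks s_t ∈ S
  (3) 𝔄 is shown the outcome x_{i_t}
  (4) 𝔄 loses s_t(x_{i_t})
END FOR
```

Its choices may depend on everything it has seen. Its total loss is denoted by $\mathrm{Loss}_{\mathfrak A}(x)$. A *strategy* is, for each $n$, a finitely supported distribution on deterministic strategies, and its loss is the expected loss. Strategies need not be computable.

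A *superloss process* is a function $L:\Omega^*\to\mathbb R\cup\{+\infty\}$ that is semicomputable from above and majorises the loss of some strategy. A superloss process $K$ is a *predictive complexity up to* $f(n)$ if for every superloss process $L$ there is $C$ such that
$$K(x)\le L(x)+f(|x|)+C\qquad\text{for all }x.$$
For $f=0$ we call it a *predictive complexity*. The *defect* $\delta(\mathfrak G)$ is the infimum of the numbers $\delta\ge0$ for which complexity up to $\delta n$ exists.

The *entropy* of the game is the following function of a distribution $q$ on $\Omega$:
$$H(q)=\inf\{\langle q,s\rangle: s\in S\cap\mathbb R^\Omega\}.$$
Up to signs, it is the Legendre transformation of the indicator of $S$. For $k=2$ it is the function $\tilde f$ of [KV00, Theorem 4]. It is concave and continuous, and $\langle q,s\rangle\ge H(q)$ for all $s\in S$, with the convention $0\cdot\infty=0$. We assume that $H$ is computable.

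Shifting $S$ by a computable vector adds the same computable function to the loss of every strategy. We therefore assume throughout that $H$ vanishes at the point masses $\mathbf 1_\omega$. Then $S\subseteq[0,+\infty]^\Omega$.

Let $u$ be the uniform distribution and let $h(q)=-\sum_\omega q(\omega)\log q(\omega)$, so that $h(u)=1$. Put
$$\Delta=H(u),\qquad e=H-\Delta h,$$
$$e_+=\max e,\qquad e_-=-\min e,\qquad d=\max|e|.$$
If $\Delta=0$, then $H=0$ by concavity, and so $d=0$.

The game is *logarithmic* if it is given by $\lambda(\omega,q)=-a\log q(\omega)$ for some $a\ge0$. The case $a=0$ means the *trivial* game $S=[0,+\infty]^\Omega$.

## 3 The Existence of Predictive Complexity

**Theorem 1.** *The following conditions on a game $\mathfrak G$ are equivalent:*

1. *predictive complexity exists;*
2. *predictive complexity up to some $f(n)=o(n)$ exists;*
3. *$\delta(\mathfrak G)=0$;*
4. *$\mathfrak G$ is logarithmic.*

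### 3.1 A Sufficient Condition.

We start by comparing an arbitrary game with a logarithmic one.

**Lemma 1.**

(i) *If $\Delta>0$, then $\sum_\omega k^{-(s(\omega)+e_-)/\Delta}\le1$ for every $s\in S$.*

(ii) *If $\mathfrak G$ is convex or $d=0$, then $e_+-\Delta\log p\in S$ for every strictly positive distribution $p$.*

(iii) *$\mathfrak G$ is logarithmic if and only if $d=0$.*

*Proof.* (i) By continuity we may take $s$ finite. Let $R$ be the sum, and let $q$ be the distribution proportional to its terms. Then
$$\Delta h(q)-\Delta\log R=\langle q,s\rangle+e_-\ge H(q)+e_-\ge\Delta h(q).$$

(ii) Put $v=e_+-\Delta\log p$. For every distribution $q$ we have $\langle q,v\rangle\ge e_++\Delta h(q)\ge H(q)$. Suppose that the game is convex and $v\notin S$. Then a linear functional strictly separates $v$ from $S\cap\mathbb R^\Omega$. Since $S$ is closed upwards, it can be normalised to a distribution $q$ with $\langle q,v\rangle<H(q)$, a contradiction.

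Now let $d=0$. As $p$ is strictly positive, the infimum defining $H(p)$ is attained at some $s\in S$. The affine function $\langle\cdot,s\rangle$ majorises $\Delta h$ and touches it at $p$. It is therefore the tangent at $p$, and $s=v$.

(iii) A logarithmic game has $H=ah$. Conversely, let $d=0$. If $\Delta=0$, then $0\in S$ by (ii). If $\Delta>0$, then $S$ contains all vectors $-\Delta\log p$ by (ii) and closedness, and by (i) each element of $S$ majorises one of them. □

**Proposition 1** (see [LV08]). *Among the non-negative functions on $\Omega^*$ that are semicomputable from below and have sum at most 1 on every $\Omega^n$, there is one, $\mu$, that is greatest up to a constant factor.*

Put $\mathrm{KP}(x)=-\log\mu(x)$. Up to an additive constant, this is the prefix Kolmogorov complexity of $x$ given its length, measured in $k$-ary digits.

**Lemma 2.** *Let $\mathfrak G$ be convex or logarithmic. Then $K(x)=\Delta\,\mathrm{KP}(x)+e_+|x|$ is a predictive complexity up to $(e_++e_-)n$.*

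*Proof.* The case $\Delta=0$ is trivial, so let $\Delta>0$. Normalise $\mu$ to a probability distribution on $\Omega^n$; it is strictly positive. Read from left to right and predict $e_+-\Delta\log p$, where $p$ is the conditional distribution of the next outcome. By Lemma 1(ii) this is a strategy, and its loss is at most $K$. Hence $K$ is a superloss process.

For a deterministic strategy $\mathfrak A$, apply Lemma 1(i) to each step, from the last to the first. This gives
$$\sum_{x\in\Omega^n}k^{-(\mathrm{Loss}_{\mathfrak A}(x)+e_-n)/\Delta}\le1 .$$
By Jensen's inequality the same holds for all strategies, and hence for all superloss processes $L$. Proposition 1 now gives $L(x)\ge\Delta\,\mathrm{KP}(x)-e_-|x|-C$. □

### 3.2 Necessity.

**Theorem 2.** *Let $0<c<d/(4k)$. There are computable deterministic strategies $\mathfrak F$, reading from left to right, and $\mathfrak B$, reading from right to left, with the following property. For all sufficiently large even $n$ and every strategy $\mathfrak A$, some $x\in\Omega^n$ satisfies*
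$$\mathrm{Loss}_{\mathfrak A}(x)\ge\min\{\mathrm{Loss}_{\mathfrak F}(x),\mathrm{Loss}_{\mathfrak B}(x)\}+cn .$$

The string will be a noisy codeword. It looks uniformly random until enough of it has been read to identify the codeword, and the outcomes spent on identification cannot be predicted well. The two halves of the string will differ in how much loss must be paid for a unit of information. A good strategy starts with the cheaper half, but $\mathfrak A$ cannot find out which half this is until it has paid.

To make this precise, call a *channel* a random distribution $P$ on $\Omega$ that takes finitely many values and satisfies $\mathbf EP=u$. Its *information* and its *value* are
$$I=1-\mathbf Eh(P),\qquad J=\Delta-\mathbf EH(P).$$
Since $H$ is concave and non-negative, $0\le J\le\Delta$.

Fix a rational distribution $p$ with $\gamma:=|e(p)|/k>4c$. We use two channels.

- The *clean* channel equals each $\mathbf 1_\omega$ with probability $1/k$. It has $I=1$ and $J=\Delta$.
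- The *noisy* channel equals $p$ with probability $1/k$, and $\mathbf 1_\omega$ with probability $(1-p(\omega))/k$. It has $I=1-h(p)/k$ and $J=\Delta I-e(p)/k$.

Depending on the sign of $e(p)$, number them $P_1,P_2$ so that
$$I_1J_2-I_2J_1=\gamma .\tag{1}$$
Note that $1/2\le I_1,I_2\le1$.

Let $n=2m$, and let $j(i)=1$ for $i\le m$ and $j(i)=2$ for $i>m$. Fix a rational $\varepsilon\in(0,1/10)$ and put $M=k^{\lfloor(I_1-\varepsilon)m\rfloor}$. A *codebook* is an array of distributions $F_i(w)$, for $i\le n$ and $w\le M$, in which $F_i(w)$ is one of the values of $P_{j(i)}$. It defines a random string $X$: choose $W$ uniformly from $\{1,\dots,M\}$, and then draw the $X_i$ independently from the distributions $F_i(W)$. In the *random codebook* all entries are independent and $F_i(w)$ is distributed as $P_{j(i)}$.

We need two standard facts. The first is Shannon's random coding theorem, which applies because $I_1$ is the mutual information of the first channel and $\log M\le(I_1-\varepsilon)m$.

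**Proposition 2** (see [CT06, Sect. 7.7]). *Let $\hat W$ be the maximum likelihood estimate of $W$ from $X_1,\dots,X_m$. The probability that $\hat W\ne W$, averaged over the random codebook, tends to 0 as $m\to\infty$.*

**Proposition 3** (Chernoff's bound). *Let $Y$ be a sum of independent random variables with values in $[0,T]$, and let $0<\xi<1$. Then*
$$\Pr\{Y<(1-\xi)\mathbf EY\}\le\exp(-\xi^2\,\mathbf EY/(2T)).$$

A *pattern* is a map $z:D\to\Omega$, where $D\subseteq\{1,\dots,n\}$. Put
$$\iota_j(\omega)=\mathbf E\big[kP_j(\omega)\log(kP_j(\omega))\big],\qquad \iota(z)=\sum_{i\in D}\iota_{j(i)}(z_i).$$
Since $kP_j(\omega)$ has mean 1 and is at most $k$, we have $0\le\iota_j(\omega)\le1$. The average of $\iota_j$ over $\Omega$ is $I_j$. Call $z$ *light* if $\iota(z)\le(I_1-3\varepsilon)m$.

**Lemma 3.** *For every sufficiently large $m$ one can compute a codebook such that $\Pr\{\hat W\ne W\}\le\varepsilon$ and*
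$$\Pr\{X_D=z,\ F_i(W)=q\}\ge(1-\varepsilon)\,k^{-|D|}\Pr\{P_{j(i)}=q\}\tag{2}$$
*for every light pattern $z:D\to\Omega$, every $i\notin D$ and every value $q$ of $P_{j(i)}$.*

*Proof.* Take the random codebook. By Proposition 2 and Markov's inequality, it has the first property with probability tending to 1.

Fix $z$, $i$ and $q$. Put $T=k^{(I_1-2\varepsilon)m}$ and
$$Z_w=\prod_{l\in D}kF_l(w)(z_l),\qquad Y_w=Z_w\,\mathbb I\{Z_w\le T\}\,\mathbb I\{F_i(w)=q\}.$$
The left-hand side of (2) is at least $k^{-|D|}M^{-1}\sum_wY_w$.

The variable $Z_w$ is a product of independent factors of mean 1, so it is the density of a new probability measure. Under that measure the factors are still independent. Thus $\log Z_w$ is a sum of at most $n$ independent, uniformly bounded terms, and its mean is $\iota(z)\le\log T-\varepsilon m$. Chebyshev's inequality gives
$$\mathbf E\big[Z_w\mathbb I\{Z_w\le T\}\big]\ge1-\varepsilon/2$$
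for large $m$, uniformly in $z$. Since $i\notin D$, it follows that $\mathbf EY_w\ge(1-\varepsilon/2)\Pr\{P_{j(i)}=q\}$.

The $Y_w$ are independent and lie in $[0,T]$, and $M/T\ge k^{\varepsilon m-1}$. By Proposition 3 with $\xi=\varepsilon/2$, inequality (2) fails with probability at most $\exp(-c'k^{\varepsilon m})$, where $c'>0$ does not depend on $m,z,i,q$. There are at most $n(k+1)^{n+1}$ triples $(z,i,q)$. So for large $m$ some codebook has both properties.

It can be found by exhaustive search. Indeed, all probabilities involved are rational, and the comparisons that define $M$ and lightness become comparisons of rationals after clearing denominators and exponentiating. □

*Proof of Theorem 2.* Choose $\eta>0$ with $\gamma/4-\eta>c$. For each $q$ among $u$, $p$ and the point masses, choose a rational $s^q\in S$ with $\langle q,s^q\rangle\le H(q)+\eta$. Let $B$ bound the coordinates of these vectors. It does not depend on $\varepsilon$, which we choose at the end. Take the codebook of Lemma 3.

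*The two experts.* The strategy $\mathfrak F$ predicts $s^u$ throughout the left half. It then computes $\hat W$, and predicts $s^q$ with $q=F_i(\hat W)$ at each position $i>m$. On lengths for which there is no such codebook it always predicts $s^u$. The strategy $\mathfrak B$ is the mirror image of $\mathfrak F$. Let $X'$ be $X$ reversed.

By (2) for the empty pattern, the law of $F_i(W)$ is within $\varepsilon$ of the law of $P_{j(i)}$ in total variation. If $\mathfrak F$ used $W$ in place of $\hat W$, its expected loss would therefore be at most $m\Delta+m(\Delta-J_2)+(\eta+\varepsilon B)n$. Decoding errors add at most $\varepsilon Bn$. Hence
$$\mathbf E\,\mathrm{Loss}_{\mathfrak F}(X)=\mathbf E\,\mathrm{Loss}_{\mathfrak B}(X')\le n\Delta-mJ_2+(\eta+2\varepsilon B)n .\tag{3}$$

*Two stopping times.* Let $\mathfrak A$ be deterministic. Let $a_t$ and $b_t$ count the positions it has read in the left and right halves after $t$ steps. Define
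$$\tau=\min\{t:I_1a_t+I_2b_t\ge(I_1-5\varepsilon)m\},$$
$$\tau'=\min\{t:I_1b_t+I_2a_t\ge(I_1-5\varepsilon)m\}.$$
For large $m$ both are less than $n$. Since $I_1,I_2\le1$, on every string we have
$$b_\tau+a_{\tau'}\ge\min(\tau,\tau')\ge(I_1-5\varepsilon)m .\tag{4}$$

Let $z:D\to\Omega$ be the pattern seen by time $\tau$. Write $\mathbf E_0$ for expectation when $\mathfrak A$ is run on a uniformly random string. In that run, each possible pattern occurs with probability $k^{-|D|}$. In the run on $X$, it occurs with probability $\Pr\{X_D=z\}$.

In the uniform run, the differences $\iota_{j(i_t)}(x_{i_t})-I_{j(i_t)}$ are martingale increments bounded by 1. Their sum up to time $\tau$ therefore has second moment at most $n$. If $z$ is not light, this sum exceeds $2\varepsilon m-1$. So for large $m$ the pattern $z$ is light with probability at least $1-\varepsilon$.

*The loss of $\mathfrak A$ on $X$.* Let $\ell(z)$ be the loss over the first $\tau$ steps, with the loss of each step truncated at $k\Delta$. A vector $s\in S$ has average at least $\Delta$. This remains true after truncation, because a single truncated coordinate already contributes $\Delta$ to the average. Therefore
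$$\mathbf E_0\,\ell(z)\ge\Delta\,\mathbf E_0\tau=\Delta\,\mathbf E_0(a_\tau+b_\tau).\tag{5}$$

In the run on $X$, given $z$ and $W$, the unread outcomes are independent with laws $F_i(W)$. In whatever order they are read, their expected loss is at least $\sum_{i\notin D}H(F_i(W))$. Put
$$G(z)=\ell(z)+(m-a_\tau)(\Delta-J_1)+(m-b_\tau)(\Delta-J_2),$$
so that $0\le G\le k\Delta n$. All losses are non-negative, so we may discard the patterns that are not light. To the others we apply (2), summed over $q$ in the case of the term $\ell(z)$. This gives
$$\mathbf E\,\mathrm{Loss}_{\mathfrak A}(X)\ge(1-\varepsilon)\,\mathbf E_0\big[G(z)\,\mathbb I\{z\text{ is light}\}\big]\ge\mathbf E_0G(z)-2\varepsilon k\Delta n .$$
By (5),
$$\mathbf E_0G(z)\ge n\Delta-\mathbf E_0\big[(m-a_\tau)J_1+(m-b_\tau)J_2\big].$$
The definition of $\tau$ gives $I_1(m-a_\tau)\le I_2b_\tau+5\varepsilon m$. Together with (1) and $J_1/I_1\le2\Delta$, this yields
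$$(m-a_\tau)J_1+(m-b_\tau)J_2\le mJ_2-\frac{\gamma}{I_1}b_\tau+5\varepsilon\Delta n .$$
Consequently
$$\mathbf E\,\mathrm{Loss}_{\mathfrak A}(X)\ge n\Delta-mJ_2+\frac{\gamma}{I_1}\mathbf E_0b_\tau-(2k+5)\varepsilon\Delta n .\tag{6}$$
By symmetry, (6) also holds with $X'$ in place of $X$ and $a_{\tau'}$ in place of $b_\tau$.

*Conclusion.* Let $Y$ equal $X$ or $X'$, each with probability $1/2$. Average the two versions of (6) and use (3) and (4):
$$\mathbf E\big[\mathrm{Loss}_{\mathfrak A}(Y)-\min\{\mathrm{Loss}_{\mathfrak F}(Y),\mathrm{Loss}_{\mathfrak B}(Y)\}\big]
\ge\Big(\frac\gamma4(1-10\varepsilon)-\eta-2\varepsilon B-(2k+5)\varepsilon\Delta\Big)n .$$
For small enough $\varepsilon$ the right-hand side is at least $cn$. Neither the law of $Y$ nor the required size of $m$ depends on $\mathfrak A$, so the inequality extends to all strategies by averaging. Some value of $Y$ is the required string. □

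*Proof of Theorem 1.* The implications $1\Rightarrow2\Rightarrow3$ are immediate, and $4\Rightarrow1$ follows from Lemmas 1 and 2.

Suppose that $\mathfrak G$ is not logarithmic. Then $d>0$ by Lemma 1. Let $0<c<d/(4k)$, and let $K$ be a complexity up to $\delta n$. The losses of $\mathfrak F$ and $\mathfrak B$ are superloss processes, so
$$K(x)\le\min\{\mathrm{Loss}_{\mathfrak F}(x),\mathrm{Loss}_{\mathfrak B}(x)\}+\delta|x|+C.$$
As $K$ majorises the loss of a strategy, Theorem 2 gives $\delta\ge c$. Thus
$$\delta(\mathfrak G)\ge d/(4k)>0,\tag{7}$$
which proves $3\Rightarrow4$. □

**Remark 1.** The strategies constructed in Lemma 2 and Theorem 2 are deterministic, as are those in Section 4. So Theorem 1 and the results of Section 4 also hold if superloss processes are defined by deterministic strategies only.

### 3.3 Pairs of Orders.

Two orders need not be opposite to be incompatible. For an ordering $\pi$ of $\{1,\dots,n\}$, let $\pi[t]$ be the set of its first $\min(t,n)$ positions. Put
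$$\rho(\pi,\sigma)=\max_t|\pi[t]\setminus\sigma[t]|,$$
$$R(\pi,\sigma)=\sup_{\mathfrak E_1,\mathfrak E_2}\ \inf_{\mathfrak A}\ \max_{x\in\Omega^n}\Big(\mathrm{Loss}_{\mathfrak A}(x)-\min_j\mathrm{Loss}_{\mathfrak E_j}(x)\Big).$$
Here $\mathfrak E_1$ and $\mathfrak E_2$ are deterministic strategies reading in the orders $\pi$ and $\sigma$, and $\mathfrak A$ is any strategy with finite losses. Call a game *bounded* if, for some $B$, every element of $S$ majorises an element of $S\cap[0,B]^\Omega$.

**Theorem 3.** *For every non-trivial bounded game there are constants $c_1,c_2,c_3>0$ such that, for all $n,\pi,\sigma$ and with $\rho=\rho(\pi,\sigma)$,*
$$c_1\rho-c_2\le R(\pi,\sigma)\le c_3\,n^{2/3}(\rho+1)^{1/3}.$$
*In particular, $R(\pi_n,\sigma_n)=o(n)$ if and only if $\rho(\pi_n,\sigma_n)=o(n)$.*

*Proof.* The game is not logarithmic, so Theorem 2 applies. Take $t$ attaining $\rho$, and let $U=\pi[t]\setminus\sigma[t]$ and $V=\sigma[t]\setminus\pi[t]$. Both sets have $\rho$ elements. The order $\pi$ reads all of $U$ before $V$, and $\sigma$ reads all of $V$ before $U$.

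Write a fixed outcome $\omega_0$ at all other positions. There both experts use a prediction with $s(\omega_0)=0$, which exists by compactness. The predictions of $\mathfrak F$ and $\mathfrak B$ do not depend on the order within a half, so the experts can copy them, treating $U$ and $V$ as the two halves. Any $\mathfrak A$ induces a strategy on $U\cup V$ with no greater loss. Hence $R\ge2c\rho$ for large $\rho$. The constant string shows that $R\ge0$ always, and the lower bound follows.

For the upper bound we use exponential weighting over blocks, as in [CMW07]. We may assume that all predictions lie in $[0,B]^\Omega$. Work in $T=\lceil n/b\rceil$ stages. At stage $j$, choose an expert at random; say it is the one with order $\pi$. Read the unread positions of $\pi[jb]$ in that order, copying its predictions. Then read the at most $\rho$ unread positions of $\sigma[jb]$.

The loss in this stage exceeds the chosen expert's loss on its own $j$th block of $b$ steps by at most $B\rho$. At the end of the stage, both experts' losses on their $j$th blocks are known. For two experts and $T$ rounds with losses in $[0,Bb]$, exponential weighting has expected regret at most $Bb\sqrt{T\ln2/2}$ [CBL06, Theorem 2.2]. Thus
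$$R\le Bb\sqrt{T\ln2/2}+B\rho T.$$
It remains to take $b=\lceil(\rho+1)^{2/3}n^{1/3}\rceil$. □

For example, the row-by-row and column-by-column scans of a square image have $\rho\ge(n-1)/4$, so they cannot be merged with sublinear regret. The row-by-row scan can be merged with the scan that reverses every second row.

## 4 The Defect and the Legendre Transformation

### 4.1 Arbitrary Convex Games.

Inequality (7) and Lemma 2 give a quantitative form of Theorem 1.

**Corollary 1.** *Every convex game satisfies*
$$\frac1{4k}\max_q|H(q)-\Delta h(q)|\le\delta(\mathfrak G)\le2\max_q|H(q)-\Delta h(q)|.$$

The lower bound uses only two strategies. Up to the factor $8k$, competing with them is therefore as hard as competing with all superloss processes.

### 4.2 Exact Values.

Let $\Omega=\{0,1\}$, and identify a distribution with the probability of 1. A game is *symmetric* if $S$ is invariant under exchanging the two coordinates.

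**Theorem 4.** *Let $\mathfrak G$ be a convex symmetric binary game with $H\le\Delta h$. Then*
$$\delta(\mathfrak G)=\max_p\big(\Delta h(p)-H(p)\big),$$
*and $\Delta\,\mathrm{KP}$ is a predictive complexity up to $\delta(\mathfrak G)n$.*

In these games no superloss process has a smaller error per outcome than rescaled Kolmogorov complexity. The proof needs more than two experts, but their number does not grow with $n$.

**Lemma 4.** *Let $\mathfrak G$ be a symmetric binary game, let $p\in(0,1/2)$ be rational, and let $\eta>0$. There are finitely many computable deterministic strategies $\mathfrak E_\theta$ such that, for infinitely many $n$ and every strategy $\mathfrak A$, some $x\in\Omega^n$ satisfies*
$$\mathrm{Loss}_{\mathfrak A}(x)\ge(\Delta h(p)-\eta)n,\qquad \min_\theta\mathrm{Loss}_{\mathfrak E_\theta}(x)\le(H(p)+\eta)n .$$

*Proof.* Choose rationals $\alpha\in(0,h(p))$ and $\varepsilon\in(0,\alpha/2)$ such that
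$$(1-\varepsilon)^2(\alpha-2\varepsilon)\Delta\ge\Delta h(p)-\eta .\tag{8}$$
Choose a rational $s=(s_0,s_1)\in S$ with $(1-p)s_0+ps_1\le H(p)+\eta/2$. Put $r=\lceil2/(1-\alpha)\rceil$. Take an integer $l>r$ with $r\max(s_0,s_1)\le\eta l/2$, and an integer $g\ge l/(4\varepsilon^3)$.

Let $m$ be a large multiple of $g$ such that $pm$ is an integer, and let $n=lm$. For large $m$ the number $V=\binom m{pm}$ is at least $2^{\alpha m+1}$.

*A tree code.* Divide the positions into $l$ blocks of length $m$. Let $F$ assign a word in $\{0,1\}^m$ to each string of $j$ blocks, for $r\le j<l$. Generate $X$ as follows. Its first $r$ blocks are uniformly random. Each later block is the value of $F$ on the preceding blocks, with a uniformly random set of exactly $pm$ bits flipped. Thus $X$ is uniform on a set of $2^{rm}V^{l-r}$ strings.

Call a pattern $z:D\to\{0,1\}$ *sparse* if the part $D_j$ of $D$ in each block $j$ has at most $\alpha m$ elements. We claim that some $F$ satisfies
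$$\Pr\{X_D=z\}\ge(1-\varepsilon)2^{-|D|}\quad\text{for every sparse }z.\tag{9}$$

Choose the values of $F$ independently and uniformly, and fix a sparse $z$. Let $N_j$ be the number of possible values of the first $j$ blocks of $X$ that agree with $z$. Then
$$N_r=2^{rm-|D_1|-\dots-|D_r|}\ge2^{2m}.$$
Condition on the values of $F$ at strings of fewer than $j$ blocks. Then $N_{j+1}$ is a sum of $N_j$ independent variables in $[0,V]$, each of mean $V2^{-|D_{j+1}|}$. If $N_j\ge2^{2m}$, Proposition 3 shows that
$$N_{j+1}\ge(1-\varepsilon/l)\,N_jV2^{-|D_{j+1}|}\tag{10}$$
except with probability $\exp(-(\varepsilon/l)^22^{m-1})$. Moreover, (10) implies $N_{j+1}\ge N_j$, so the argument continues to the next block.

There are at most $3^n$ patterns. For large $m$, some $F$ therefore satisfies (10) for all sparse patterns and all $r\le j<l$. Multiplying these inequalities gives (9). Such an $F$ can be found by exhaustive search.

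Let $\mathfrak E$ read from left to right and predict $s$ in the first $r$ blocks. Afterwards it predicts $(s_0,s_1)$ where the word supplied by $F$ has a 0, and $(s_1,s_0)$ where it has a 1. On every possible value of $X$, each later block costs exactly $m((1-p)s_0+ps_1)$. Its total loss is thus at most $(H(p)+\eta)n$. On lengths not covered by the construction it always predicts $s$.

*Hiding the order.* Divide each block into $g$ cells of equal length. For a permutation $\theta$ of the $lg$ cells, let $X^\theta$ and $\mathfrak E_\theta$ be obtained from $X$ and $\mathfrak E$ by moving the cells according to $\theta$. The number $(lg)!$ of these strategies does not depend on $m$. Let $Y=X^\theta$, with $\theta$ uniformly random. Every possible value of $Y$ satisfies the second inequality of the lemma.

Fix a set $D$ of $t=\lfloor(\alpha-\varepsilon)n\rfloor$ positions. Its density in the image of a given block is the average of $g$ numbers, sampled without replacement from $lg$ numbers in $[0,1]$ whose mean is at most $\alpha-\varepsilon$. The variance of this average is at most $1/(4g)$. By Chebyshev's inequality, the density exceeds $\alpha$ in some block with probability at most $l/(4g\varepsilon^2)\le\varepsilon$. Together with (9), this gives
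$$\Pr\{Y_D=z\}\ge(1-\varepsilon)^22^{-t}$$
for every pattern $z$ on $t$ positions.

Over its first $t$ steps on a uniformly random string, a deterministic strategy has expected loss at least $\Delta t$. Each possible record of these steps is at least $(1-\varepsilon)^2$ times as likely on $Y$, and losses are non-negative. Hence $\mathbf E\,\mathrm{Loss}_{\mathfrak A}(Y)\ge(1-\varepsilon)^2\Delta t$. This extends to all strategies by averaging, and (8) completes the proof. □

*Proof of Theorem 4.* Here $e_+=0$ and $e_-=\max_p(\Delta h(p)-H(p))$. Lemma 2 shows that $\Delta\,\mathrm{KP}$ is a complexity up to $e_-n$.

Conversely, a complexity up to $\delta n$ majorises the loss of a strategy and is at most $\min_\theta\mathrm{Loss}_{\mathfrak E_\theta}+\delta n+C$. By Lemma 4, $\delta\ge\Delta h(p)-H(p)-2\eta$ for all rational $p\in(0,1/2)$ and all $\eta>0$. Continuity and symmetry give $\delta\ge e_-$. □

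**Corollary 2.** *The binary absolute-loss and square-loss games have defects*
$$\delta_{\rm abs}=\tfrac12\log_2\tfrac54\approx0.161,\qquad \delta_{\rm sq}=\max_p\big(\tfrac14h(p)-p(1-p)\big)\approx0.027 .$$
*Neither game has complexity even up to a constant factor. More precisely, for every superloss process $K$ and every $c\ge1$, there are a computable strategy $\mathfrak E$ and a number $\xi>0$ such that*
$$K(x)\ge c\,\mathrm{Loss}_{\mathfrak E}(x)+\xi|x|$$
*for infinitely many $x$.*

*Proof.* Both games are convex and symmetric. Their entropies are $\min(p,1-p)$ and $p(1-p)$, with $\Delta=1/2$ and $\Delta=1/4$ respectively. Theorem 4 applies because
$$2\min(p,1-p)\le4p(1-p)\le h(p).$$
The second inequality holds because $1-h(p)$ is a power series in $(1-2p)^2$ without constant term, whose coefficients are positive and sum to 1. The maximum of $h(p)/2-p$ is attained at $p=1/5$, which gives $\delta_{\rm abs}$.

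In both games $h(p)/H(p)\to\infty$ as $p\to0$. Choose $p$ and $\eta$ so that
$$\xi=\Delta h(p)-\eta-c(H(p)+\eta)>0,$$
and apply Lemma 4 to a strategy whose loss is at most $K$. One of the finitely many $\mathfrak E_\theta$ attains the minimum for infinitely many $n$. □

For convex games outside the scope of Theorem 4, we do not know the exact position of the defect within the range given by Corollary 1.
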